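# How Often a Binary Similarity Measure Can Mislead: Sharp Bounds for Noisy Populations with Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that labelled vectors from $\{0,1\}^n$ arrive one at a time, and that a new vector shows a pattern of at most $l$ entries that has never been seen with some label. In the language of Anthony and Hammer, its similarity to that class is less than $l$. How often can it be wrong to rule the label out? For fixed $l$, the worst-case answer has order $n^l$.

We assume only that the vectors belong to a population of size $m$ in which every entry, given the earlier entries, takes each value with probability at least $\sigma$. An adversary who sees the whole population decides which vectors arrive, in what order and with what labels. We prove that with high probability, for all $l\le 2\ln m$, the number of errors is at most
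$$\Big(\frac{C\ln m}{\sigma l}\Big)^{l}\Big(1+\frac{l\ln n}{\ln m}\Big).$$
Apart from the absolute constant $C$, this is best possible when $\sigma^{-l}\le m^{1/4}$ and $(\sigma^{-1}\ln m)^2\le n\le \exp(m^{1/4})$. For independent noise of a fixed rate, and $\ln m\ll n\le\exp(m^{o(1)})$, we also find the sharp threshold for $l$ at which the worst-case proportion of errors passes from 0 to 1. For uniformly random vectors it is $\frac12\log_2m$. The main tool is a container theorem for lists of short terms.

## 1 Introduction

Think of $\mathbf x\in\{0,1\}^n$ as a patient, with one entry for each symptom, and call its values on a set of $l$ indices a *syndrome* of length $l$. Anthony and Hammer [AH06] proposed to compare a new patient with a collection of old ones by looking for the shortest syndrome that sets the new patient apart.

**Definition 1.1** *The* similarity *$s(\mathbf x,A)$ of $\mathbf x$ to a non-empty set $A\subseteq\{0,1\}^n$ is the largest $k\le n$ such that, for every $I\subseteq[n]$ with $|I|\le k$, some member of $A$ agrees with $\mathbf x$ on $I$. We put $s(\mathbf x,\emptyset)=0$.*

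Experiments suggest that predictions are more accurate on vectors of high similarity [SSAH09]. Veal [Vea05] sought a justification that avoids independent, identically distributed examples, the standard assumption in PAC learning [Val84] and for Vovk's confidence machines [Vov02]. He proved that high similarity guarantees a correct prediction when the concept and the consistent hypothesis are both DNFs with few, short terms. He also gave an example in which the misclassified vectors are the most similar ones. This leaves open what similarity can tell us when nothing is known about the concept.

We answer this by measuring similarity to each class separately, and ruling out a label when the similarity to its class is below $l$. The same reasoning underlies the patterns used in the logical analysis of data [CHI88]: no healthy patient has shown this syndrome, so this patient is not healthy. A patient has $\binom nl$ syndromes to choose from, and in the worst case the reasoning fails at least that many times. We show that a little randomness in the population changes this.

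**Definition 1.2** *Let $0<\sigma\le\frac12$. A random vector is* $\sigma$-unpredictable *if each entry, conditionally on the earlier entries, takes each value with probability at least $\sigma$. It is* $\sigma$-noisy *if its distribution is a mixture of product distributions with this property. A* population *$P=(\mathbf x_1,\dots,\mathbf x_m)$ has either property if every $\mathbf x_t$ has it conditionally on $\mathbf x_1,\dots,\mathbf x_{t-1}$.*

The first condition is that of Santha and Vazirani [SV86], and it is implied by the second. Taking any $m$ vectors and flipping each entry independently with probability $\sigma$ gives a $\sigma$-noisy population.

We assume nothing about which members are presented, their order or their labels. All three may be chosen after the noise is known. Our main results are as follows.

* For a $\sigma$-unpredictable population and fixed $l$, with high probability the true label is ruled out only $O(\sigma^{-l}(\ln m)^{l-1}\ln(mn))$ times. Theorem 4.2 gives an explicit bound for all $l\le2\ln m$. Theorem 4.3 matches it, up to the constant $C$, in the range stated in the abstract.
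* Let $\sigma$ be fixed and $\ln m\ll n\le\exp(m^{o(1)})$, and let $H$ be binary entropy in natural units. For $\sigma$-noisy populations there is a sharp threshold at $l=\frac{\sigma}{H(\sigma)}\ln m$. Below it the worst-case number of errors is $m^{\eta+o(1)}$ for an explicit $\eta<1$. Above it almost every vector can be an error (Theorem 4.4).
* For uniform populations with $n-\log_2m\to\infty$ and $\ln\ln n=o(\sqrt{\ln m})$, the greatest number of errors on one label, divided by $m$, follows the normal distribution function across the threshold (Theorem 4.5).

Section 2 reduces these questions, and several learning problems, to one parameter of the population. Section 3 proves the container theorem, and Section 4 uses it to estimate the parameter.

Without noise, the extremal problem is solved by the Sauer-type bound of Samei, Semukhin, Yang and Zilles [SSYZ14]. Perturbing an adversary's examples is the idea of smoothed online learning [RST11, HRS20]. The general bounds of [HRS20] depend on the VC-dimension, which has order $n^l$ here. Feng, Yang, Yu and Zhang [FYYZ25] obtain logarithmic dependence on $n$ for Valiant's elimination algorithm, with independent uniform solutions of CNFs that satisfy local lemma and intersection conditions.

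The work closest to our proof is that of Lovett, Wu and Zhang [LWZ21]. They show that, under the uniform distribution, a decision list with terms of length $l$ is approximated to constant error by $2^{O(l)}$ of its terms. Their exceptional set depends on the whole list, and our adversary chooses the list after seeing the data. We therefore need a small family of exceptional sets that serves every list at once. For uniform inputs and DNFs, the sandwiching theorem of Gopalan, Meka and Reingold [GMR13] supplies sets described by $l^{O(l)}$ terms. Theorem 3.5 reduces this to $4^{l+O(\sqrt l)}$ terms, and it also covers ordered lists and all $\sigma$-unpredictable inputs.

## 2 Classification confidence and similarity

Throughout, $1\le l\le n$. A *term* is a conjunction of literals on distinct indices. We identify a term $T$ with the subcube of vectors satisfying it, and write $I_T$ for its set of indices. Let $\mathcal T_l$ be the set of terms with at most $l$ literals, including the empty term. An *$l$-DNF* is a union of any number of these. By Definition 1.1,
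$$s(\mathbf x,A)<l\iff \text{some }T\in\mathcal T_l\text{ has }\mathbf x\in T\text{ and }T\cap A=\emptyset. \tag{1}$$

Members of a population are distinguished by their positions in it. A *presentation* is a sequence of different members, each with a label 0 or 1. When $\mathbf x$ arrives, let $A^b$ be the set of earlier vectors with label $b$. We announce the set of credible labels
$$\Gamma_l(\mathbf x)=\{b: s(\mathbf x,A^b)\ge l\},$$
and then the label of $\mathbf x$ is revealed. An *error* occurs if that label is not in $\Gamma_l(\mathbf x)$.

**Definition 2.1** *A sequence $\mathbf y_1,\dots,\mathbf y_k$ of different members of $P$ is* $(l,r)$-novel *if each $\mathbf y_i$ lies in a term of $\mathcal T_l$ containing fewer than $r$ of $\mathbf y_1,\dots,\mathbf y_{i-1}$. Let $\nu_{l,r}(P)$ be the greatest length of such a sequence. When $r=1$ we say* $l$-novel *and write $\nu_l(P)$.*

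*A set of members is* $l$-separated *if each lies in a term of $\mathcal T_l$ containing none of the others. Let $\omega_l(P)$ be the greatest size of such a set.*

A separated set is one whose members all have witness sets of size at most $l$, in the sense of [KLRS96]. It is novel in every order, so $\omega_l(P)\le\nu_l(P)$.

**Proposition 2.2** *The greatest number of errors on vectors of one given label, over all presentations from $P$, is $\nu_l(P)$. In particular no presentation has more than $2\nu_l(P)$ errors.*

**Proof of 2.2:** By (1), the errors with a given label form an $l$-novel sequence. Conversely, if we present an $l$-novel sequence with all labels equal, every step is an error. □

The same argument applies with $\nu_{l,r}$ if we rule out a label whenever some syndrome of length at most $l$ has occurred with it fewer than $r$ times.

For arbitrary labels we cannot promise that any label will be ruled out. When the labels have structure, $\nu_l$ bounds ordinary prediction mistakes as well. Recall that an *$l$-decision list* [Riv87] is a list of labelled terms from $\mathcal T_l$, ending with the empty term, which gives each vector the label of the first term containing it.

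**Theorem 2.3** *Suppose the labels are given by an unknown concept $c$.*

*(a) If $c$ is an $l$-DNF, predicting 0 exactly when $0\in\Gamma_l(\mathbf x)$ makes at most $\nu_l(P)$ mistakes. Every prediction method, even a randomised one that knows $P$, makes at least $\omega_l(P)/2$ mistakes in expectation for some $l$-DNF and some presentation.*

*(b) If $c$ and its negation are both $l$-DNFs, then $\Gamma_l(\mathbf x)$ never contains the wrong label, and it equals $\{c(\mathbf x)\}$ at all but $2\nu_l(P)$ steps.*

*(c) If $c$ is an $l$-decision list, there is a method using only tests of the form $s(\mathbf x,B)<l$ that makes at most $\nu_l(P)^2$ mistakes.*

The method in (a) is Valiant's elimination algorithm [Val84]. The one in (c) follows the nested-difference algorithms of Helmbold, Sloan and Warmuth [HSW90]. For fixed $l$, both take polynomial time per step.

**Proof of 2.3:** (a) If $c(\mathbf x)=1$, a term of $c$ containing $\mathbf x$ misses $A^0$, so we predict 1. All mistakes are therefore errors with label 0. For the lower bound, every labelling of an $l$-separated set is realised by an $l$-DNF. Present such a set with uniformly random labels.

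(b) Apply the first argument in (a) to both labels.

(c) Keep sets $B_1,B_2,\dots$, initially empty. Given $\mathbf x$, find the least $j$ with $s(\mathbf x,B_j)<l$ and predict $j\bmod2$. After a mistake, add $\mathbf x$ to $B_j$. Then each $B_j$ is $l$-novel in order of insertion, and its members have label $j+1\bmod 2$.

Delete from the list for $c$ every term that is not the first term containing some member of $P$. The labels on $P$ do not change. Choosing one such member for each remaining term, and reversing their order, gives an $l$-novel sequence. So at most $\nu_l(P)$ terms remain.

Let $i(\mathbf x)$ be the position of the first remaining term containing $\mathbf x$. We claim that $i(\mathbf x)\ge j$ for $\mathbf x\in B_j$, which is clear for $j=1$. For $j>1$ we have $s(\mathbf x,B_{j-1})\ge l$, so term number $i(\mathbf x)$ contains some $\mathbf y\in B_{j-1}$. The labels of $\mathbf x$ and $\mathbf y$ differ, so $i(\mathbf x)>i(\mathbf y)\ge j-1$ by induction. Hence at most $\nu_l(P)$ sets are non-empty, and each has at most $\nu_l(P)$ members. □

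The following example will be used several times. Fix $N\le n$ and call the first $N$ entries of a vector its *head*. Its *head term* requires a 1 wherever its head has a 1. Using head terms we see that:

* members with distinct heads of weight exactly $l$ form an $l$-separated set;
* members with distinct heads of weight at most $l$, in order of increasing weight, form an $l$-novel sequence.

Taking $N=n$ shows that $\nu_l(P)$ can equal $\binom n{\le l}=\sum_{i\le l}\binom ni$, which is the maximum possible [SSYZ14]. Some assumption on the population is therefore necessary.

## 3 Combinatorial results

A *list* is a finite sequence $T_1,\dots,T_k$ from $\mathcal T_l$, with repetitions allowed. We write
$$F_i=\{0,1\}^n\setminus(T_1\cup\dots\cup T_i)$$
and call $T_i\cap F_{i-1}$ the $i$th *cell* of the list. The cells are disjoint.

Let $\pi=(a_j,b_j)_{j\in[n]}$ with $a_j,b_j>0$ and $a_j+b_j\le1$. The random subcube $R_\pi$ fixes coordinate $j$ to 0 with probability $a_j$, fixes it to 1 with probability $b_j$, and otherwise leaves it free, independently for each $j$. Define
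$$v_\pi(F,T)=\mathbb P(R_\pi\cap F\ne\emptyset\mid R_\pi\subseteq T).$$
Equivalently, this is the probability that the restriction of $R_\pi$ to $I_T^c$ meets $(F\cap T)|_{I_T^c}$.

In the next two lemmas we assume that all $a_j,b_j\ge\sigma$ and that $0<\beta\le\sigma$. We put
$$\kappa=\frac\beta\sigma,\qquad \gamma=\frac{\ln(1-\beta)}{\ln(1-\sigma)},$$
both of which lie in $(0,1]$, and write $\kappa\pi=(\kappa a_j,\kappa b_j)_j$.

**Lemma 3.1** *For every $S\subseteq\{0,1\}^n$,*
$$\mathbb P(R_{\kappa\pi}\cap S\neq\emptyset)\ge\mathbb P(R_\pi\cap S\ne\emptyset)^\gamma.$$

**Proof of 3.1:** We use induction on the dimension. The claim is trivial in dimension 0 and for empty $S$. Otherwise let $S_0,S_1$ be the two sections of $S$ along the last coordinate, whose parameters we call $a,b$. Let $p_0,p_1,p_*$ be the probabilities that the restriction of $R_\pi$ to the other coordinates meets $S_0$, $S_1$ and $S_0\cup S_1$ respectively. Put $y_e=(p_e/p_*)^\gamma\in[0,1]$ for $e=0,1$.

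After applying the induction hypothesis to these three sets and dividing by $p_*^\gamma$, it is enough to show that
$$\kappa ay_0+\kappa by_1+1-\kappa(a+b)\ \ge\ \big(ay_0^{1/\gamma}+by_1^{1/\gamma}+1-a-b\big)^\gamma .$$
The left side is affine in $(y_0,y_1)$. The right side is convex by Minkowski's inequality, since $1/\gamma\ge1$. So it suffices to check the four corners of $[0,1]^2$.

At the corners the inequality reads $\phi(t)\ge\kappa t$, where $\phi(t)=1-(1-t)^\gamma$ and $t\in\{0,a,b,a+b\}$. The function $\phi$ is convex and $\phi(0)=0$. Hence $\phi(t)/t\ge\phi(\sigma)/\sigma=\kappa$ for all $t\in[\sigma,1]$. □

**Lemma 3.2** *Every list satisfies*
$$\sum_i\mathbb P(R_\pi\subseteq T_i)\,v_\pi(F_{i-1},T_i)^\gamma\le\kappa^{-l}.$$

**Proof of 3.2:** Let $E_i$ be the event that $R_{\kappa\pi}$ is contained in $T_i$ and meets $F_{i-1}$. These events are disjoint, because a subset of $T_j$ misses $F_{i-1}$ for all $i>j$. Lemma 3.1, applied on the coordinates outside $I_{T_i}$, gives
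$$\mathbb P(E_i)=\kappa^{|I_{T_i}|}\,\mathbb P(R_\pi\subseteq T_i)\,v_{\kappa\pi}(F_{i-1},T_i)\ge\kappa^l\,\mathbb P(R_\pi\subseteq T_i)\,v_\pi(F_{i-1},T_i)^\gamma.$$
Now sum over $i$. □

These two lemmas sharpen the argument of [LWZ21]. The disjoint events are a form of their encoding of useful indices, and Lemma 3.1 takes the place of their use of hypercontractivity.

We now construct the exceptional sets. The idea of letting a short sublist determine such a set is borrowed from the method of hypergraph containers [BMS15, ST15].

**Definition 3.3** *A* container system of size $Q$ *assigns a set $Z(U)\subseteq\{0,1\}^n$ to every list $U$ of at most $Q$ terms, with the following property. Every list $T_1,\dots,T_k$ has a sublist $U=(T_j)_{j\in J}$, with $|J|\le Q$, such that*
$$T_i\subseteq Z(U)\cup\bigcup_{j\in J,\ j\le i}T_j\qquad\text{for all }i. \tag{2}$$

From now on put $K=l\ln(2n+2)$. Since $|\mathcal T_l|\le(2n+1)^l$, such a system has at most $(|\mathcal T_l|+1)^Q\le e^{KQ}$ containers $Z(U)$.

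**Lemma 3.4** *Let $w(F,T)$ be a real function that is non-decreasing in the set $F$, and let $\tau>0$. Call the $i$th cell of a list* light *if $w(F_{i-1},T_i)\le\tau$. Suppose that every list without light cells has at most $Q$ terms. Then there is a container system of size $Q$ in which each container is covered by the light cells of some list.*

**Proof of 3.4:** For $U=(U_1,\dots,U_q)$ and $0\le j\le q$, let $G_j$ be the complement of $U_1\cup\dots\cup U_j$. Define
$$\mathcal L_j=\{T\in\mathcal T_l:w(G_j,T)\le\tau\},\qquad Z(U)=\bigcup_{j=0}^q\ \bigcup_{T\in\mathcal L_j}(T\cap G_j).$$

Given $T_1,\dots,T_k$, build $U$ by reading the terms in order. If $j$ terms have been kept so far, keep $T_i$ exactly when $T_i\notin\mathcal L_j$. The resulting list has no light cells, so it has at most $Q$ terms. If $T_i$ is discarded, then $T_i\cap G_j\subseteq Z(U)$, and the rest of $T_i$ is covered by terms kept earlier. This proves (2).

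For the last assertion, take any $U$ and consider the list
$$\mathcal L_0,\ U_1,\ \mathcal L_1,\ U_2,\ \dots,\ U_q,\ \mathcal L_q,$$
with each block $\mathcal L_j$ in any order. By monotonicity of $w$, every entry of a block has a light cell. Let $\mathbf x\in Z(U)$, say $\mathbf x\in T\cap G_j$ with $T\in\mathcal L_j$. The first entry containing $\mathbf x$ occurs no later than block $\mathcal L_j$, and it is none of $U_1,\dots,U_j$. It therefore belongs to a block, and so $\mathbf x$ lies in a light cell. □

**Theorem 3.5** *Let $N\ge l/\sigma$ be real, and put*
$$Q=e^{NH(l/N)},\qquad\tau=(1-\sigma)^{N-l}.$$
*There is a container system of size $Q$ in which every container $Z$ satisfies*

*(a) $\mathbb P(\mathbf x\in Z)\le Q\tau$ for every $\sigma$-unpredictable vector $\mathbf x$;*

*(b) $\mathbb P(\mathbf x\in Z)\le \sigma^lQ\tau$ for every $\sigma$-noisy vector $\mathbf x$.*

Note that $(N/l)^l\le Q\le(eN/l)^l$, and that neither $Q$ nor $\tau$ depends on $n$.

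**Proof of 3.5:** Take $\beta=l/N$. Then $\tau^\gamma=(1-\beta)^{N-l}$, so $Q=\beta^{-l}\tau^{-\gamma}$. Let $\pi$ have all $a_j=b_j=\sigma$, and put $w=v_\pi$. Since $\mathbb P(R_\pi\subseteq T)\ge\sigma^l$ for $T\in\mathcal T_l$, Lemma 3.2 gives
$$\sum_iw(F_{i-1},T_i)^\gamma\le\beta^{-l} \tag{3}$$
for every list. A list without light cells therefore has at most $\beta^{-l}\tau^{-\gamma}=Q$ terms. By Lemma 3.4, it remains to bound the total probability of the light cells of an arbitrary list.

(a) We can couple a $\sigma$-unpredictable $\mathbf x$ with $R_\pi$ so that $\mathbf x\in R_\pi$. Generate the coordinates in order, and let $p$ be the required conditional probability that entry $j$ is 1. If $R_\pi$ fixes coordinate $j$, use that value. Otherwise use 1 with probability $(p-\sigma)/(1-2\sigma)$; this case never occurs if $\sigma=\frac12$. The coupling shows that, for all $F$ and $T$,
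$$\mathbb P(\mathbf x\in F\cap T)\le\mathbb P\big(\mathbf x|_{I_T^c}\in(F\cap T)|_{I_T^c}\big)\le w(F,T). \tag{4}$$
For a light cell, $w\le\tau^{1-\gamma}w^\gamma$. By (3), the light cells have total probability at most $\tau^{1-\gamma}\beta^{-l}=Q\tau$.

(b) The bound is preserved by mixtures, so suppose that $\mathbf x$ has a product distribution. Let $\pi'$ consist of its marginal probabilities, so that $R_{\pi'}$ is the single point $\mathbf x$. By independence, $v_{\pi'}(F,T)$ is the middle expression in (4), and so it is at most $w(F,T)$. A light cell therefore has probability
$$\mathbb P(\mathbf x\in T_i)\,v_{\pi'}(F_{i-1},T_i)\le\tau^{1-\gamma}\,\mathbb P(\mathbf x\in T_i)\,v_{\pi'}(F_{i-1},T_i)^\gamma.$$
Lemma 3.2 for $\pi'$ bounds the sum by $\tau^{1-\gamma}\kappa^{-l}=\sigma^lQ\tau$. □

As a first consequence, a small random set is representative for all $l$-DNFs at once.

**Corollary 3.6** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Choose $m\ge4^{l+C_\epsilon\sqrt l}\ln(2n+2)$ vectors independently and uniformly. With probability at least $1-\epsilon$, every $l$-DNF contains a proportion of them that is within $\epsilon$ of its density in $\{0,1\}^n$.*

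**Proof of 3.6:** Apply Theorem 3.5(b) with $\sigma=\frac12$ and $N=2l+C\sqrt l$. Since $\ln2-H(p)\ge2(p-\frac12)^2$, each container has density at most
$$2^{-N}Q\le e^{-(N-2l)^2/(2N)}\le e^{-C^2/(4+2C)}.$$
Choose $C$ to make this at most $\epsilon/2$.

By (2), every $l$-DNF lies between $\bigcup U$ and $Z(U)\cup\bigcup U$ for some $U$. There are at most $2e^{KQ}$ sets of these two forms. By Hoeffding's inequality, all their sample proportions are accurate to within $\epsilon/2$, except with probability at most $4e^{KQ-m\epsilon^2/2}$. As $Q\le2^N$, the result follows. □

We shall see after Theorem 4.4 that the base 4 cannot be reduced.

To describe the threshold itself we need a more precise bound for uniform vectors. It combines the linear algebra method used in [SSYZ14] with a random affine map.

**Theorem 3.7** *For all positive integers $d$ and $\Delta$ there is a container system of size $2^{d+\Delta}$ whose containers have density at most $(1+2^{-\Delta})\,2^{-d}\binom d{\le l}$.*

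**Proof of 3.7:** In Lemma 3.4, let $w(F,T)$ be the density of $F\cap T$, and let $\tau=2^{-d-\Delta}$. Cells are disjoint, so a list without light cells has at most $2^{d+\Delta}$ terms.

Now take any list, and let $p_i$ be the density of its $i$th cell. Choose a uniformly random affine map $\psi:\mathbb F_2^d\to\mathbb F_2^n$. Its values are uniform and pairwise independent. So the number $Y_i$ of points mapped into cell $i$ has mean $\mu_i=2^dp_i$ and second moment at most $\mu_i+\mu_i^2$. By the Cauchy–Schwarz inequality, $\mathbb P(Y_i>0)\ge\mu_i/(1+\mu_i)$.

For each $i$ with $Y_i>0$, choose $\mathbf z_i$ with $\psi(\mathbf z_i)$ in cell $i$. The function $f_i=1_{T_i}\circ\psi$ is a polynomial of degree at most $l$ on $\mathbb F_2^d$. We have $f_i(\mathbf z_i)=1$, and $f_j(\mathbf z_i)=0$ for $j<i$. These functions are therefore linearly independent, and there are at most $\binom d{\le l}$ of them. Taking expectations,
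$$\sum_i\frac{2^dp_i}{1+2^dp_i}\le\binom d{\le l}.$$
A light cell has $2^dp_i\le2^{-\Delta}$, so the light cells have total density at most the stated bound. □

## 4 Asymptotic results

We first turn containers into a bound on novel sequences.

**Lemma 4.1** *Suppose that a container system of size $Q$ satisfies $\mathbb P(\mathbf x_t\in Z\mid\mathbf x_1,\dots,\mathbf x_{t-1})\le\epsilon$ for every container $Z$ and every $t$. Let $\theta>0$ and $0<\delta<1$. With probability at least $1-\delta$, for all $r\ge1$,*
$$\nu_{l,r}(P)\le rQ+\frac{(e^\theta-1)m\epsilon+KQ+\ln(1/\delta)}{\theta}. \tag{5}$$

**Proof of 4.1:** Let $X_Z$ be the number of members of $P$ in $Z$. Successive conditioning gives $\mathbb E\,e^{\theta X_Z}\le\exp((e^\theta-1)m\epsilon)$. Apply Markov's inequality and a union bound over the at most $e^{KQ}$ containers. With probability at least $1-\delta$, every $X_Z$ is at most the fraction in (5).

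Suppose this holds, and let $\mathbf y_1,\dots,\mathbf y_k$ be $(l,r)$-novel, with corresponding terms $T_1,\dots,T_k$. Apply (2) to the reversed list $T_k,\dots,T_1$, obtaining a sublist $U$. Each $\mathbf y_i$ lies either in $Z(U)$ or in a term $T_j$ of $U$ with $j\ge i$. A term $T_j$ contains at most $r$ of $\mathbf y_1,\dots,\mathbf y_j$. Hence $k\le X_{Z(U)}+rQ$. □

**Theorem 4.2** *Let $P$ be a $\sigma$-unpredictable population of size $m\ge3$. With probability at least $1-1/m$, for all $l\le\min\{n,2\ln m\}$ and all $r\ge1$,*
$$\nu_{l,r}(P)\le\Big(\frac{9\ln m}{\sigma l}\Big)^l\Big(r+2+\frac{l\ln(2n+2)}{\ln m}\Big).$$

**Proof of 4.2:** Fix $l$, and use Theorem 3.5(a) with $N=3\sigma^{-1}\ln m\ge l/\sigma$. Since $l\le\sigma^{-1}\ln m$, we have $N-l\ge2\sigma^{-1}\ln m$, and so $\tau\le m^{-2}$.

Apply Lemma 4.1 with $\epsilon=Q\tau$, $\theta=\ln m$ and $\delta=m^{-2}$. Then $(e^\theta-1)m\epsilon\le Q$, so
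$$\nu_{l,r}(P)\le rQ+\frac{Q+KQ}{\ln m}+2\le Q\Big(r+2+\frac K{\ln m}\Big),$$
using $\ln m\ge1$ and $Q\ge2$. Also $Q\le(eN/l)^l$ and $3e<9$. A union bound over the at most $m$ values of $l$ finishes the proof. □

For lower bounds we use the *Bernoulli population*, in which all $mn$ entries are independent and equal to 1 with probability $\sigma$. It is $\sigma$-noisy. The next result shows that the dependence of Theorem 4.2 on each of $m$, $n$, $\sigma$ and $l$ is right when $r=1$.

**Theorem 4.3** *Suppose that $m\ge64$, $\sigma^{-l}\le m^{1/4}$ and $(\sigma^{-1}\ln m)^2\le n\le\exp(m^{1/4})$. Then the Bernoulli population satisfies*
$$\mathbb E\,\omega_l(P)\ge\frac14\Big(\frac{\ln m}{16\sigma l}\Big)^l\Big(1+\frac{l\ln n}{\ln m}\Big).$$

**Proof of 4.3:** Use heads of length $N$, the largest integer with $(1-\sigma)^N\ge m^{-1/4}$. Since $(1-\sigma)^l\ge\sigma^l\ge m^{-1/4}$, we have $N\ge l$. From $e^{-2\sigma}\le1-\sigma\le e^{-\sigma}$ and $N+1\le2N$ we get
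$$\frac{\ln m}{16\sigma}\le N\le\frac{\ln m}{4\sigma}\le\frac n2.$$
Put $D=\ln m/(16\sigma l)$, so that $D\le N/l$.

Any given head of weight at most $l$ has probability at least $\sigma^l(1-\sigma)^N\ge m^{-1/2}$. By Chebyshev's inequality, it occurs at least $\sqrt m/2$ times with probability at least $1-4/\sqrt m\ge\frac12$. Taking one member for each head of weight $l$ that occurs, we obtain
$$\mathbb E\,\omega_l(P)\ge\tfrac12\tbinom Nl\ge\tfrac12D^l. \tag{6}$$

For a second construction put $k=\lceil\ln n/(8\sigma)\rceil$, so that $k\le\sqrt m/8+1\le\sqrt m/2$. For each head of weight $l-1$ that occurs at least $k$ times, form a group from the first $k$ members with that head. Retain a member if, at some index beyond the head, it is the only one in its group with a 1. Its head term together with that literal contains no other retained member. So the retained members are $l$-separated.

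Condition on all the heads. A given index beyond the head serves a given member of a group with probability $\sigma(1-\sigma)^{k-1}\ge n^{-1/2}n^{-1/4}$. There are at least $n/2$ such indices, they are independent, and $n\ge16$. So each member of a group is retained with probability at least $1-e^{-1}>\frac12$. Hence
$$\mathbb E\,\omega_l(P)\ge\frac k4\binom N{l-1}\ge\frac{\ln n}{32\sigma}D^{l-1}=\frac{l\ln n}{2\ln m}D^l. \tag{7}$$
Averaging (6) and (7) proves the theorem. □

Fix $l$, and take parameters in this range. By Theorem 2.3(a), the best possible mistake bound for $l$-DNFs, on the worst $\sigma$-unpredictable population, has expectation
$$\Theta\big(\sigma^{-l}(\ln m)^{l-1}\ln(mn)\big),$$
and the similarity rule attains it. By Theorem 2.3(c), the square of this bound is achieved for $l$-decision lists with high probability, in polynomial time per step. Neither statement restricts the number of terms.

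We now let $l$ grow with $m$. Below, *with high probability* means with probability tending to 1 as $m\to\infty$.

**Theorem 4.4** *Fix $\sigma\in(0,\frac12]$ and $\lambda>0$, and put $\lambda^*=\sigma/H(\sigma)$. Let $l=\lfloor\lambda\ln m\rfloor$, and suppose that $n/\ln m\to\infty$ and $\ln n=m^{o(1)}$.*

*(a) If $\lambda<\lambda^*$, define $\alpha$ and $\eta$ by*
$$\lambda\ln\frac1\sigma+(\alpha-\lambda)\ln\frac1{1-\sigma}=1,\qquad\eta=\alpha H(\lambda/\alpha). \tag{8}$$
*Then $\eta<1$, and every $\sigma$-noisy population has $\nu_l(P)\le m^{\eta+o(1)}$ with high probability. The Bernoulli population has $\omega_l(P)\ge m^{\eta-o(1)}$ with high probability.*

*(b) If $\lambda>\lambda^*$, the Bernoulli population has $\omega_l(P)=(1-o(1))m$ with high probability.*

**Proof of 4.4:** (a) At $\alpha=\lambda/\sigma$ the left side of the first equation in (8) would be $\lambda/\lambda^*<1$. Hence $\alpha>\lambda/\sigma$. With $\beta=\lambda/\alpha<\sigma$, Gibbs' inequality gives
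$$H(\beta)<\beta\ln\frac1\sigma+(1-\beta)\ln\frac1{1-\sigma}=\frac1\alpha,$$
and so $\eta<1$.

Take $N=\lceil\alpha\ln m\rceil$. Then $N\ge l/\sigma$, $Q=m^{\eta+o(1)}$ and $\sigma^l\tau=\Theta(1/m)$. Use Theorem 3.5(b) in Lemma 4.1, with $\theta=1$ and $\delta=1/m$. Since $K=m^{o(1)}$, this gives
$$\nu_l(P)=O(KQ+\ln m)=m^{\eta+o(1)}.$$

In the Bernoulli population, each head of length $N$ and weight $l$ has probability $p=\sigma^l\tau=\Theta(1/m)$. It therefore occurs with probability bounded away from 0. Occurrences of two different heads are negatively correlated, because $(1-2p)^m\le(1-p)^{2m}$. By Chebyshev's inequality, with high probability a positive proportion of these $\binom Nl=m^{\eta-o(1)}$ heads occur. They give an $l$-separated set.

(b) Use heads of length $N=\lfloor(l-l^{2/3})/\sigma\rfloor$, and let $X$ be the set of vectors whose head has weight at most $l$. With high probability, a given member has head weight $k\in[l-2l^{2/3},l]$. Condition on such a member, and let $T$ be its head term.

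The vectors in $T\cap X$ have at most $(N+1)^{l-k}=e^{o(l)}$ different heads. Each of these has probability at most $\sigma^k(1-\sigma)^{N-k}$, since $\sigma\le1-\sigma$. So another member lies in $T\cap X$ with probability at most
$$\exp\big(-lH(\sigma)/\sigma+o(l)\big)=m^{-\lambda/\lambda^*+o(1)}=o(1/m). \tag{9}$$
By a union bound and Markov's inequality, with high probability all but $o(m)$ members lie in $X$ and have a head term containing no other member from $X$. These members are $l$-separated. □

Above the threshold, similarity can point to the wrong label almost every time. Suppose that $\lambda^*<\lambda<1/\ln(1/\sigma)$, which is a non-empty range. Present the first $\lceil m/\ln m\rceil$ members of the Bernoulli population with label 1. They meet every term of $\mathcal T_l$, except with probability at most $(2n+1)^l\exp(-\sigma^lm/\ln m)=o(1)$. Then present the remaining members of the separated set from (b) with label 0. For all of these $(1-o(1))m$ vectors we announce $\Gamma_l=\{1\}$.

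The proof of (b) also shows that the base in Corollary 3.6 is best possible. Let $\sigma=\frac12$, $m=\lfloor\rho^l\rfloor$ for a fixed $\rho\in(1,4)$, and $n\ge2l$. Take the union of the head terms of the members with head weight in $[l-2l^{2/3},l]$. With high probability this $l$-DNF contains almost all of the population. Its density is $o(1)$, by (9) and because $X$ has density $1-o(1)$.

For $\sigma=\frac12$ the threshold is $l=\frac12\log_2m$, and the factor $\frac12$ has a simple interpretation. A fresh uniform vector has similarity at least $(1-o(1))\log_2m$ to the whole population, with high probability. Veal's inequality $s(\mathbf x,A\cup B)\le s(\mathbf x,A)+s(\mathbf x,B)+1$ [Vea05, Theorem 3.1] shows that at least one of the two classes accounts for about half of this. Theorem 4.4 shows that the *true* class does so for all but $o(m)$ members, however they are ordered and labelled.

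Our last result describes the passage through this threshold. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.5** *Let $P$ consist of $m$ independent uniform vectors, and put $L=\log_2m$. Suppose that $n-L\to\infty$ and $\ln\ln n=o(\sqrt L)$. If $z$ is fixed and $l=\frac12L+\frac12z\sqrt L+o(\sqrt L)$, then*
$$\nu_l(P)/m\to\Phi(z)\quad\text{in probability.}$$

**Proof of 4.5:** For the upper bound, note that $\ln K=o(\sqrt L)$. So we can choose integers $\Delta\to\infty$ with $\Delta=o(\sqrt L)$ and $K2^{-\Delta}\to0$. Apply Theorem 3.7 with $d=\lfloor L\rfloor-2\Delta$. The system has size $Q\le2^{-\Delta}m$, so $KQ=o(m)$. By the central limit theorem, its containers have density at most $\Phi(z)+o(1)$.

In Lemma 4.1 take $\delta=1/m$, and let $\theta\to0$ slowly enough that $(KQ+\ln m)/\theta=o(m)$. Since $(e^\theta-1)/\theta\to1$, we obtain $\nu_l(P)\le(\Phi(z)+o(1))m$ with high probability.

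For the lower bound, use heads of a length $N\le n$ with $N-L\to\infty$ and $N-L=o(\sqrt L)$. Each member independently has head weight at most $l$ with probability $\Phi(z)+o(1)$. A given member shares its head with another with probability at most $2^{L-N}=o(1)$. So with high probability there are $(\Phi(z)-o(1))m$ members with distinct heads of weight at most $l$. In order of increasing weight, they form an $l$-novel sequence. □

For the full cube $\{0,1\}^L$, with $L$ an integer, the longest $l$-novel sequence has length $\binom L{\le l}=(\Phi(z)+o(1))2^L$. In this respect $m$ random vectors behave like a cube of dimension $\log_2m$, even when the number of symptoms is far greater than the number of patients.

## References

[AH06] M. Anthony and P. L. Hammer. A Boolean measure of similarity. *Discrete Applied Mathematics*, 154:2242–2246, 2006.

[BMS15] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

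[CHI88] Y. Crama, P. L. Hammer, and T. Ibaraki. Cause-effect relationships and partially defined Boolean functions. *Annals of Operations Research*, 16:299–325, 1988.

[FYYZ25] W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487, 2025.

[GMR13] P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 22:275–310, 2013.

[HRS20] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis of online and differentially private learning. arXiv:2006.10129, 2020.

[HSW90] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[KLRS96] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 73:376–380, 1996.

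[LWZ21] S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. *Journal of the ACM*, 68(6), 2021. arXiv:1909.10658.

[Riv87] R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

[RST11] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.

[SSAH09] M. Subasi, E. Subasi, M. Anthony, and P. L. Hammer. Using a similarity measure for credible classification. *Discrete Applied Mathematics*, 157:1104–1112, 2009.

[SSYZ14] R. Samei, P. Semukhin, B. Yang, and S. Zilles. Algebraic methods proving Sauer's bound for teaching complexity. *Theoretical Computer Science*, 558:35–50, 2014.

[ST15] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

[SV86] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33:75–87, 1986.

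[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[Vea05] B. Veal. Properties of a binary similarity measure. CDAM Research Report LSE-CDAM-2005-06, London School of Economics, 2005.

[Vov02] V. Vovk. On-line confidence machines are well-calibrated. In *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, 2002.
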